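# The localization limit of bottom-up change-point detection with $L_2$ and $L_\infty$ statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately bottom-up methods, such as the BUHDA algorithm of Maeng, Wang and Fryzlewicz (2026), can locate a change in the mean of $n$ observations in $\mathbb R^p$ with iid standard Gaussian noise. We consider procedures that discard candidate locations irrevocably. Until they first detect a change, they see only the $L_2$ and $L_\infty$ norms of CUSUM vectors, each computed on an interval with at most $k$ surviving candidates. For every jump vector $\theta$, such a procedure errs by at least a constant multiple of $r(\theta)/k$ for most positions of the change, where $r(\theta)=\min\{\sqrt p/\|\theta\|_2^2,\ \log p/\|\theta\|_\infty^2\}$. This holds as $p\to\infty$ if false detections are rare, $k\ll r(\theta)<n$, and neither $\log n$ nor the number of comparisons covering any one point exceeds $p^{1/100}$. It applies to BUHDA with $k=3$. A new procedure with $k=5$ attains the rate $r(\theta)$ adaptively at each of several sufficiently spaced change-points. The factor $1/k$ is also sharp, until the usual top-down rate is reached. In particular, BUHDA can miss by polynomially many observations a change that can be located exactly from the same two statistics.

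## 1 Introduction

In panels of prices, sensor readings or images, one often needs the date of a change as well as evidence that it occurred. Top-down algorithms find this date by scanning long intervals for the best split. Bottom-up algorithms join short neighboring segments and keep the boundaries that resist merging. They are fast and cope well with frequent changes, but simulations suggest that they place the changes less accurately. This paper asks how much of that loss a better merging rule could remove.

We observe a $p\times n$ matrix
$$X=f+E,\tag{1}$$
where $p\ge2$ and the entries of $E$ are independent $N(0,1)$. The columns of $f$ are constant between change-points $0=\eta_0<\eta_1<\dots<\eta_N<\eta_{N+1}=n$, and the jump at $\eta_\ell$ is $\theta_\ell=f_{\cdot,\eta_\ell+1}-f_{\cdot,\eta_\ell}\ne0$. We write $\mathbb P_{\theta,\eta}$ when there is a single jump $\theta$ at $\eta$.

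Tail-greedy bottom-up methods were developed for univariate data by Fryzlewicz (2018) and Maeng and Fryzlewicz (2024). The BUHDA algorithm of Maeng et al. (2026) extends them to high dimensions by combining the ranks of $L_2$- and $L_\infty$-aggregated CUSUM statistics, and adds pre-merge and adjust passes to improve localization. Park et al. (2026) give a graph-based relative. For dense changes, the multiscale procedures of Pilliat et al. (2023) and Moen et al. (2024) have error bounds of order $\sqrt{p\log n}/\|\theta\|_2^2$. Estimators based on long intervals can do much better, down to order $1/\|\theta\|_2^2$; see Bai (2010), Wang and Shao (2023) and Reale et al. (2026). Minimax lower bounds for localization (Wang and Samworth, 2018; Verzelen et al., 2023; Reale et al., 2026) concern all estimators at once, so they cannot separate the two kinds of algorithm. We know of no earlier lower bound for the class of bottom-up methods.

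We show that the accuracy of bottom-up methods built on these two norms is governed by
$$r(\theta)=\min\left\{\frac{\sqrt p}{\|\theta\|_2^2},\ \frac{\log p}{\|\theta\|_\infty^2}\right\}.\tag{2}$$
Up to constants, this is the segment length at which one of the norms first responds to the change. Our contributions are the following.

1. We prove a lower bound of order $r(\theta)/k$ for the procedures of Definition 1, whose comparisons each span at most $k$ surviving candidates (Theorem 1). It is asymptotic in $p$, and assumes that $\log n$ and the number of comparisons covering any point are at most $p^{1/100}$. It holds for every $\theta$, on average over any $r(\theta)$ or more consecutive positions. Each merging decision may use the exact values of all norms computed so far, anywhere in the series.

2. We construct a procedure with $k=5$ and the same computational cost as BUHDA. Under a spacing condition, it recovers $N$ and locates each $\eta_\ell$ with error $O_P(r(\theta_\ell))$ (Theorem 2).

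3. For a single change away from the ends, with $r(\theta)$ known and small relative to $n$, we show that keeping $k$ candidates does reduce the error by a factor of order $k$, until the top-down rate is reached (Theorem 3).

Section 2 defines the class and the new procedure. Section 3 states the results, and Section 4 compares the rates in two examples. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Bottom-up procedures

A *query* is a triple of integers $q=(u,v,w)$ with $0\le u<v<w\le n$. Its CUSUM vector is
$$\mathbf C_q=\sqrt{\frac{(v-u)(w-v)}{w-u}}\,\big(\bar X_{(u,v]}-\bar X_{(v,w]}\big)=X\psi_q,$$
where $\bar X_J$ is the average of the columns in $J$. The vector $\psi_q\in\mathbb R^n$ has unit length, is supported on $(u,w]$ and sums to zero. We say that $q$ *covers* the integer $t$ if $u<t<w$. A query covering no change-point has $\mathbf C_q=E\psi_q$.

The *answer* to $q$ is the pair $(\|\mathbf C_q\|_2^2,\|\mathbf C_q\|_\infty)$. Given thresholds $\lambda_2,\lambda_\infty\in(0,\infty]$, the query is *significant* if $\|\mathbf C_q\|_2>\lambda_2$ or $\|\mathbf C_q\|_\infty>\lambda_\infty$. Let $\alpha$ be the probability that at least one of all possible queries is significant when $X=E$.

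A *procedure* maintains a set of *live* candidates, initially $B_0=\{1,\dots,n-1\}$. At step $j$ it chooses $B_j\subseteq B_{j-1}$. It then either stops and returns $B_j$, or asks a new query $q_j$. These choices are arbitrary measurable functions of the earlier answers and of independent randomization. The first time a query $q_j$ is significant, the steps end: the procedure may then inspect all of $X$ and return any subset of $B_j$. We denote the returned set by $\hat B$.

**Definition 1.** For $k,Q\ge1$, a procedure is *$(k,Q)$-bottom-up* if

- (i) each $q_j$ covers at most $k$ points of $B_j$;
- (ii) no point is covered by more than $Q$ of the queries;
- (iii) it returns at most $k$ points when it stops without a significant answer.

Condition (i) expresses agglomeration: a long interval can be examined only after most boundaries in it have been given up. Condition (ii) bounds the number of passes through the data. Condition (iii) rules out returning every point. Some restriction on the answers is also needed, because the full vectors $\mathbf C_{(t-1,t,t+1)}$ determine $X$ up to a constant column.

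**Example.** BUHDA keeps a partition of $(0,n]$ into the nodes of its current layer. Its pre-merge and merge passes join neighboring nodes. Its adjust pass may divide a node with two neighbors into its two children, and join each child to the adjacent neighbor. A node's *split*, the boundary between its children, is selected if the node or one of its descendants is significant. Post-processing then deletes some of the selected points.

**Proposition 1.** *With fixed tuning parameters, BUHDA is $(3,O(\log n))$-bottom-up.*

The proof makes no use of the rules that choose which nodes to merge or adjust.

### 2.2 The relay algorithm

The next procedure merges along a fixed dyadic grid, and lets every grid point carry one candidate up from the finer levels. For $j\ge0$, let $\mathcal G_j$ be the set of multiples of $2^j$ in $[2^j,n-2^j]$. For $v\in\mathcal G_j$, define a query and its score by
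$$q(j,v)=(v-2^j,v,v+2^j),\qquad W_j(v)=\max\left\{\frac{\|\mathbf C_{q(j,v)}\|_2^2-p}{\sqrt p},\ \frac{\|\mathbf C_{q(j,v)}\|_\infty^2}{\log p}\right\}.$$
For $j\ge1$, the *children* of $v\in\mathcal G_j$ are the at most five points $v'\in\mathcal G_{j-1}$ with $|v'-v|\le2^j$. We use the thresholds
$$\lambda_2^2=p+4\sqrt{p\log n}+8\log n,\qquad \lambda_\infty^2=2\log(pn^4).\tag{3}$$

> **Algorithm 1 (relay).** For $j=0,1,\dots$, while $\mathcal G_j\neq\emptyset$:
>
> 1. If $j=0$, set $\pi_0(v)=v$. Otherwise set $\pi_j(v)=\pi_{j-1}(v')$, where $v'$ is a child of $v$ with the highest score.
> 2. Ask $q(j,v)$ for all $v\in\mathcal G_j$.
> 3. Going from left to right, *accept* $q(j,v)$ if it is significant and covers no point covered by a previously accepted query. On acceptance, report $\pi_j(v)$.

Taking significant intervals in order of length is an idea of Baranowski et al. (2019), also used by Pilliat et al. (2023). The pointers $\pi_j$ let the estimate benefit from scales at which the change is visible but not yet significant.

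Take $\pi_j(\mathcal G_j)$ as the live set at level $j$. These sets decrease with $j$. Since $|\pi_j(v)-v|<2^{j+1}$, a query at level $j$ covers at most five live points. Each point is covered at most twice per level, so Algorithm 1 is $(5,2\log_2n)$-bottom-up.

### 2.3 Computational complexity

There are at most $2n$ queries, each costing $O(p)$ once cumulative sums are available. Step 3 costs $O(n)$ per level. The total is $O(pn+n\log n)$, as for the tree construction in BUHDA.

## 3 Theoretical results

Below, $c$ and $C$ denote positive absolute constants whose values may change, and the distance to the empty set is infinite. We begin with the lower bound.

**Theorem 1.** *There is a sequence $\epsilon_p\to0$ with the following property. Suppose that $\max(Q,\log n)\le p^{1/100}$. For every $(k,Q)$-bottom-up procedure, every $\theta\neq0$, every integer $d\ge0$ and every set $H\subseteq\{1,\dots,n-1\}$ of at least $r(\theta)$ consecutive integers,*
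$$\frac1{|H|}\sum_{\eta\in H}\mathbb P_{\theta,\eta}\big(\operatorname{dist}(\eta,\hat B)\le d\big)\le C\sqrt{\frac{k(d+1)}{r(\theta)}}+2\alpha+\epsilon_p.$$

The procedure may know $\theta$ and $H$. Averaging over $\eta$ cannot be avoided, since a procedure could always return one fixed point. We have not optimized the constants or the exponent $1/100$, so the result should be read asymptotically.

When $p$ is polynomial in $n$, Lemmas 1 and 2 of Maeng et al. (2026) give $\alpha\to0$ for their thresholds $\lambda_\infty=c_1\sqrt{\log n}$ and $\lambda_2=c_2\sqrt{p+\log n}$, with $c_1,c_2$ large enough. Proposition 1 and Theorem 1 therefore give the following.

**Corollary 1.** *Let $n\to\infty$ with $\log p\asymp\log n$, and run BUHDA with these thresholds and fixed tuning parameters. Suppose that there is one change, uniformly distributed on the integers in $[n/4,3n/4]$, and that $r(\theta)\le n/3$. If $d+1=o(r(\theta))$, then with probability tending to one BUHDA returns no point within distance $d$ of the change.*

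It is easy to see that one comparison of short segments has little power. The difficulty in Theorem 1 is that a procedure can combine many dependent answers, and can adaptively compare very long segments with very short ones. The next statement deals with all such strategies. The *transcript* of a procedure consists of its randomization and the answers it receives.

**Proposition 2.** *Suppose that $\max(Q,\log n)\le p^{1/100}$, and let $I\subseteq\{1,\dots,n-1\}$ consist of $m\le10^{-4}r(\theta)$ consecutive integers. Consider a procedure that satisfies (ii) and never asks four or fewer queries that together cover $I$. For all $\eta,\eta'\in I$, the total variation distance between the laws of its transcript under $\mathbb P_{\theta,\eta}$ and $\mathbb P_{\theta,\eta'}$ is at most $200\,m/r(\theta)+o(1)$. The last term depends only on $p$.*

Thus almost nothing is learned about the position of the change within $I$ until four queries cover $I$. By then, condition (i) leaves at most $4k$ live points in $I$.

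We now turn to upper bounds. Write $\delta_\ell=\min(\eta_\ell-\eta_{\ell-1},\eta_{\ell+1}-\eta_\ell)$, and let $\hat\eta_1\le\dots\le\hat\eta_{\hat N}$ be the points reported by Algorithm 1.

**Theorem 2.** *Suppose that, for a large enough absolute constant $C_0$ and all $\ell=1,\dots,N$,*
$$\delta_\ell\ge8\quad\text{and}\quad\delta_\ell\ge C_0\min\left\{\frac{\sqrt{p\log n}+\log n}{\|\theta_\ell\|_2^2},\ \frac{\log(np)}{\|\theta_\ell\|_\infty^2}\right\}.\tag{4}$$
*Then there is an event $\mathcal E$ of probability at least $1-3/n$ on which $\hat N=N$, and for every $\ell$ and every integer $d\ge1$,*
$$\mathbb P\big(\mathcal E\cap\{|\hat\eta_\ell-\eta_\ell|\ge d\}\big)\le C\exp\{-c\,d/r(\theta_\ell)\}.$$

No bound on $N$ is required, and the jumps may differ in size and sparsity. Where both theorems apply and $r(\theta)$ is large, they identify $r(\theta)$ as the optimal rate for each $\theta$ and each fixed $k\ge5$. Our last result concerns growing $k$.

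**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds. Let $k\ge20$ and $n\ge C_\epsilon\max\{1,r(\theta)\}$. There is a $(k,7\log_2n)$-bottom-up procedure, with infinite thresholds and depending on $\theta$ only through $r(\theta)$, that returns one point $\hat\eta$ and satisfies*
$$\mathbb P_{\theta,\eta}\left(|\hat\eta-\eta|\le C_\epsilon\left\{\frac{r(\theta)}k+\frac1{\|\theta\|_2^2}+\frac p{n\|\theta\|_2^4}\right\}\right)\ge1-\epsilon\qquad\text{for all }\eta\in[n/4,3n/4].$$

The last two terms are the familiar rates of quadratic scans over long intervals (Bai, 2010; Wang and Shao, 2023). Whenever the first term dominates them, the dependence on $k$ in Theorem 1 is sharp.

## 4 Examples

### 4.1 Dependence on sparsity

Let $\log p\asymp\log n$ and consider one change in the middle half of the series. Suppose that $\theta$ has $S$ nonzero entries of equal size, and put $\Delta=\|\theta\|_2^2$. This choice maximizes $r(\theta)$ among $S$-sparse vectors of the same norm. Assume (4) and $r(\theta)\to\infty$.

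| Result | Order of the localization error |
|---|---|
| Stated for BUHDA (Maeng et al., 2026, Theorem 3, under its own spacing condition) | $\min(S\log n,\ p)\,\log n/\Delta$ |
| Optimal for fixed $k\ge5$ (Theorems 1 and 2) | $\min(S\log p,\ \sqrt p)/\Delta$ |
| Attainable with $k$ unrestricted (Theorem 3) | $1/\Delta+p/(n\Delta^2)$ |

The first rate can thus be improved by a factor $\log n$ when $S\le\sqrt p/\log p$, and by a factor $\sqrt p\log n$ when $S=p$. No further improvement is possible for the procedures in Theorem 1 with bounded $k$ and small $\alpha$.

We quote the first row only for comparison. Its derivation uses Theorem 2 of Maeng et al. (2026), which would give mean squared error $o(1/n)$ per entry when $S\log^2n=o(p)$. That step cannot hold as stated. An estimator made of segment means reproduces the row means of $X$, so its error is at least $\chi^2_p/(pn)$. None of our proofs relies on those theorems.

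### 4.2 A separation from top-down search

Let $p=n$, and let every entry of $\theta$ equal $\sqrt{(\log n)/n}$, so that $r(\theta)=\sqrt n/\log n$. With $k=n$, the error bound in Theorem 3 tends to zero. Hence $\eta$ can be recovered exactly from the two norms with probability arbitrarily close to one. By Corollary 1, BUHDA misses it by at least order $\sqrt n/\log n$.

No choice of rank combination, merge proportion or adjustment criterion closes this gap. To close it, a method must leave the class, for example by reopening discarded boundaries after a change has been detected.

## Appendix A Proofs

We write $\|\cdot\|$ for the Euclidean norm and TV for total variation distance. We use three standard bounds, valid for $x>0$.

- A standard normal variable exceeds $x$ in absolute value with probability at most $e^{-x^2/2}$.
- Each of the events $\{\chi_p^2\ge p+2\sqrt{px}+2x\}$ and $\{\chi^2_p\le p-2\sqrt{px}\}$ has probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
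- For $b\le\nu$, all singular values of a $\nu\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

In the proof of the lower bound, we assume that $\max(Q,\log n)\le p^{0.01}$ and that $p$ is large. Every $o(1)$ term is bounded by a function of $p$ alone.

### A.1 Preparatory lemmas

Fix $\theta\ne0$ and put $L=\sqrt{2\log p}$. Call $\phi\in\mathbb R^n$ *simple* if it is constant on each part of a partition of $(0,n]$ into at most $8Q$ intervals. For a set $D$ of rows, let $\Pi_D$ be the orthogonal projection onto
$$\{y\in\mathbb R^p:\ \langle y,\theta\rangle=0,\ y_i=0\text{ for all }i\in D\}.$$

**Lemma 1.** *With probability $1-o(1)$, the following hold.*

*(a) For every query $q$, we have $\|E\psi_q\|_\infty>0.99L$, and at most $p^{0.1}$ entries of $E\psi_q$ exceed $0.95L$ in absolute value.*

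*(b) For every simple $\phi$ and every $D$ with $|D|\le\sqrt p$,*
$$\|E\phi\|\le2\sqrt p\,\|\phi\|,\qquad\|\Pi_DE\phi\|\ge0.6\sqrt p\,\|\phi\|,\qquad|\langle\theta,E\phi\rangle|\le p^{0.1}\|\theta\|\|\phi\|.$$

**Proof.** (a) Each $E\psi_q$ is standard normal. An entry exceeds $0.99L$ with probability at least $cp^{-0.9801}/L$, so the first claim fails for a given $q$ with probability at most $\exp(-cp^{0.0199}/L)$. The number of entries exceeding $0.95L$ in absolute value is binomial with mean at most $p^{0.0975}$. By Chernoff's bound, it exceeds $p^{0.1}$ with probability at most $\exp(-p^{0.1})$ for large $p$. Sum over the at most $n^3\le\exp(3p^{0.01})$ queries.

(b) Fix $D$ and a partition, and let the columns of $U$ be the normalized indicators of its parts. Then $EU$ is a standard Gaussian matrix with at most $8Q$ columns. So is $\Pi_DEU$ in an orthonormal basis of the range of $\Pi_D$, which has dimension at least $p-\sqrt p-1$. The singular value bound with $x=\sqrt p/4$ gives the first two inequalities except with probability $4e^{-p/32}$. There are at most $n^{8Q}(p+1)^{\sqrt p}=e^{o(p)}$ choices of partition and $D$.

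Finally, except with probability $n^2\exp(-p^{0.02}/2)$, every interval $J$ satisfies $|\langle\theta,E1_J\rangle|\le p^{0.01}\|\theta\|\sqrt{|J|}$. Cauchy–Schwarz gives the third inequality, since $\sqrt{8Q}\,p^{0.01}\le p^{0.1}$. ∎

The next lemma combines two known devices: the near independence of the norm and a few coordinates of a Gaussian vector (Diaconis and Freedman, 1987), and the chain rule for adaptive linear measurements (see Arias-Castro et al., 2013).

**Lemma 2.** *Let $Y$ be standard normal on a subspace $\mathcal S\subseteq\mathbb R^p$ of dimension $\nu\ge p-1$, and let $\iota\in\{0,1\}$. An observer is told $\|Y\|^2$. The observer then adaptively chooses at most $b\le\sqrt p$ pairs $(x_j,c_j)\in\mathbb R^p\times\mathbb R$, reading $\langle x_j,Y\rangle+\iota c_j$ after each choice. Suppose that, whatever is observed, there is $y\in\mathcal S$ with*
$$\|y\|\le\epsilon\quad\text{and}\quad\langle x_j,y\rangle=c_j\ \text{ for all }j,$$
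*where $y$ may depend on the whole record. Then the laws of the record for $\iota=0$ and $\iota=1$ are within $\epsilon/2+o(1)$ in total variation.*

**Proof.** By projecting, we may assume that $x_j\in\mathcal S$.

We first replace $\|Y\|^2$ by an independent copy. For either $\iota$, the record is a function of the initial number and of adaptively chosen linear forms in $Y$. By Gram–Schmidt and padding, we may take exactly $b$ orthonormal forms. Given the norm and the earlier forms, the remaining component of $Y$ is uniform on a sphere. Hence, with independent standard normal $\xi_i,\xi_i'$, these data have the law of
$$\Big(\sum_{i\le b}\xi_i^2+\sum_{b<i\le\nu}\xi_i^2,\ \xi_1,\dots,\xi_b\Big).$$
After the replacement, the first sum becomes $\sum_{i\le b}\xi_i'^2$. The $\chi^2_{\nu-b}$ density is unimodal with maximum $O(p^{-1/2})$, so a shift by $x$ moves it by $O(|x|/\sqrt p)$ in total variation. The replacement therefore costs $O(\sqrt{b/p})=o(1)$.

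Now condition on the independent copy. Let $V_j=\operatorname{span}(x_1,\dots,x_j)$, and let $y_j$ be the unique vector in $V_j$ solving the first $j$ equations, with $y_0=0$. It is known before the $j$th reading, and it is the projection of $y$ onto $V_j$. Thus $y_j-y_{j-1}\in V_j\cap V_{j-1}^\perp$ and $\sum_j\|y_j-y_{j-1}\|^2\le\epsilon^2$.

Let $e\in V_{j-1}$ be the vector whose inner products with $x_1,\dots,x_{j-1}$ equal the readings so far. The projection of $Y$ onto $V_{j-1}$ is $e-\iota y_{j-1}$. The next reading is therefore conditionally normal, with mean $\langle x_j,e\rangle+\iota\langle x_j,y_j-y_{j-1}\rangle$ and variance $\operatorname{dist}(x_j,V_{j-1})^2$. It contributes $\|y_j-y_{j-1}\|^2/2$ to the Kullback–Leibler divergence, which is zero if $x_j\in V_{j-1}$. The total is at most $\epsilon^2/2$, and Pinsker's inequality completes the proof. ∎

### A.2 Proofs of Propositions 1 and 2

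**Proof of Proposition 1.** Let the live set consist of the endpoints and splits of the current nodes, other than $0$ and $n$. Joining two nodes turns an endpoint into a split and discards their old splits. Adjusting a node turns its split into an endpoint and its endpoints into splits, and discards the splits of its neighbors. So the live set only shrinks.

Ask all queries of a pass before changing any node. In a pre-merge pass, ask for the CUSUMs of the pairs about to be joined. Every query lies within two neighboring nodes and so covers at most three live points. Each point is covered at most four times per pass.

There are $O(\log n)$ pre-merge passes by construction. In a merge pass with proportion $\rho$, each merge blocks at most two others, so the number of nodes falls by a fraction at least $\rho/6$. Each of these passes is followed by one adjust pass, which does not increase the number of nodes. Hence $Q=O(\log n)$.

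The CUSUM of each node is asked before the node is created. A node that is significant, or has a significant descendant, is therefore created after the first significant answer. Its split was still live at that answer. If no answer is significant, nothing is returned. ∎

**Proof of Proposition 2.** By conditioning on its randomization, we may take the procedure to be deterministic. We regard it as defined for arbitrary real answers, stopping whenever its next query would violate the hypotheses. Write
$$I=\{s,\dots,t\},\qquad r=r(\theta),\qquad\Delta=\|\theta\|^2,\qquad h_\eta=1_{(\eta,n]},\qquad\beta_q(\eta)=\langle\psi_q,h_\eta\rangle.$$
Let $\mathbb T(\theta',\theta'',\eta)$ be the law of the transcript when each query is answered by
$$\big(\|E\psi_q+\beta_q(\eta)\theta'\|^2,\ \|E\psi_q+\beta_q(\eta)\theta''\|_\infty\big).$$
The true law is $\mathbb T(\theta,\theta,\eta)$.

Call $\theta_i$ *large* if $m\theta_i^2>p^{-1/4}$. As $m\Delta\le\sqrt p$, there are at most $p^{3/4}$ large entries. Let $\vartheta$ be $\theta$ with its large entries set to zero. We prove, for $\eta,\eta'\in I$, that
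$$\mathrm{TV}\{\mathbb T(\theta,\theta,\eta),\mathbb T(0,\theta,\eta)\}\le100\,m/r+o(1),\tag{A.1}$$
$$\mathrm{TV}\{\mathbb T(0,\theta,\eta),\mathbb T(0,\vartheta,\eta)\}=o(1),\tag{A.2}$$
$$\mathrm{TV}\{\mathbb T(0,\vartheta,\eta),\mathbb T(0,\vartheta,\eta')\}=o(1).\tag{A.3}$$
The proposition then follows from the triangle inequality.

*Step 1: rows that can attain the maximum.* No query covers all of $I$. A query covering $\eta\in I$ therefore has $w\le t$ or $u\ge s$. Accordingly, $\beta_q(\eta)$ equals $\langle\psi_q,1_{(\eta,t]}\rangle$ or $-\langle\psi_q,1_{(s,\eta]}\rangle$. Other queries have $\beta_q(\eta)=0$. In all cases
$$|\beta_q(\eta)|\,\|\theta\|_\infty\le\sqrt m\,\|\theta\|_\infty\le0.01L.$$
On the event of Lemma 1, every $L_\infty$ answer in (A.1)–(A.3) thus exceeds $0.98L$, and is attained in a row $i$ with $|(E\psi_q)_i|>0.97L$.

*Step 2: hiding one Gaussian vector.* Fix $s'<t'$ in $I$, and put
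$$m'=t'-s',\qquad g=1_{(s',t']}/\sqrt{m'},\qquad\gamma_q=\langle\psi_q,g\rangle,\qquad a=0.01.$$
Let $\mathcal S$ be $\theta^\perp$ or $\mathbb R^p$, with orthogonal projection $\Pi$. With an independent $\xi\sim N(0,I_p)$, define
$$Y=\Pi\big(aEg+\sqrt{1-a^2}\,\xi\big),\qquad Z=E-aYg^\top.$$
Then $Y$ is standard normal on $\mathcal S$. It is independent of $Z$, because $\operatorname{Cov}(E\phi,Y)=a\langle\phi,g\rangle\Pi$ for every $\phi$. We have
$$E\psi_q=Z\psi_q+a\gamma_qY,\qquad\|E\psi_q\|^2=\|Z\psi_q\|^2+a^2\gamma_q^2\|Y\|^2+2a\gamma_q\langle Z\psi_q,Y\rangle.\tag{A.4}$$

Let $\Omega$ be the event that the conclusions of Lemma 1 hold, $\|Y\|_\infty\le L$ and $\|Y\|\le2\sqrt p$. It has probability $1-o(1)$. Put
$$D_q=\{i:|(Z\psi_q)_i|>0.96L\}.$$
On $\Omega$, the set $D_q$ contains the maximizing rows of Step 1. Also on $\Omega$, for all $q$, all simple $\phi$ and all $|D|\le\sqrt p$,
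$$|D_q|\le p^{0.1},\qquad\|Z\phi\|\le3\sqrt p\,\|\phi\|,\qquad\|\Pi_DZ\phi\|\ge\tfrac12\sqrt p\,\|\phi\|.\tag{A.5}$$
If $\mathcal S=\theta^\perp$, then $Z^\top\theta=E^\top\theta$, and on $\Omega$ we have in addition
$$|\langle\theta,Z\phi\rangle|\le p^{0.1}\sqrt\Delta\,\|\phi\|.\tag{A.6}$$

We now compute the $L_\infty$ answer to each query $q$ as a maximum over $D_q$ only, taking it to be zero if $D_q$ is empty. This changes no answer on $\Omega$. At a cost of $o(1)$, it therefore suffices to compare the resulting laws conditionally on a value of $Z$ satisfying (A.5), and also (A.6) if $\mathcal S=\theta^\perp$. This conditioning leaves the law of $Y$ unchanged.

Call a query *active* if it covers $s'$ or $t'$. A run has at most $2Q$ active queries, and all other queries have $\gamma_q=0$. Consider an observer who is told $\|Y\|^2$ and, for each active query, reads
$$\langle Z\psi_q,Y\rangle\quad\text{and}\quad Y_i\ \ (i\in D_q).$$
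There are at most $4p^{0.11}$ readings. Steps 3 and 5 express the difference between two laws as a shift of these readings, and apply Lemma 2.

For any run, let $V$ be the span of the $\psi_q$ and $D$ the union of the $D_q$, both over its active queries. Vectors in $V$ have at most $6Q+1$ constant pieces, and $|D|\le2p^{0.11}$. By (A.5), the map $\psi\mapsto\Pi_DZ\psi$ is injective on $V$, and its inverse has norm at most $2/\sqrt p$. Representing a linear functional on its image by a vector gives the following fact.

(∗) *For every linear functional $\Lambda$ on $V$ of norm at most $R$, there is $y$ in the range of $\Pi_D$ with $\|y\|\le2R/\sqrt p$ and $\langle Z\psi,y\rangle=\Lambda(\psi)$ for all $\psi\in V$.*

*Step 3: proof of (A.1).* Suppose first that the procedure never asks one or two queries that together cover $\{\eta,\dots,t\}$. If $\eta=t$, no query covers $\eta$ and the two laws agree. Otherwise use Step 2 with $s'=\eta$, $t'=t$ and $\mathcal S=\theta^\perp$.

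The two answer rules differ only in the first component, and only for queries covering $\eta$. Such a query is supported in $(0,t]$, so $\beta_q(\eta)=\sqrt{m'}\,\gamma_q$. The difference is
$$2\beta_q(\eta)\langle\theta,E\psi_q\rangle+\beta_q(\eta)^2\Delta=2a\gamma_qc_q,\qquad c_q=\frac{\sqrt{m'}}a\Big\langle\psi_q,\ Z^\top\theta+\frac\Delta2h_\eta\Big\rangle.$$
Set $c_q=0$ for the other active queries. By (A.4), passing from one rule to the other amounts to adding $c_q$ to the reading $\langle Z\psi_q,Y\rangle$, while leaving the readings $Y_i$ unchanged.

Take any run. Let $z$ be the largest right endpoint of a query covering $\eta$, or $z=\eta$ if there is none. Our supposition implies that $z\le t$, and that every query covering $t$ has left endpoint at least $z$. Let $\zeta\in\mathbb R^n$ equal $a^{-1}\sqrt{m'}\,(Z^\top\theta+\Delta h_\eta/2)$ on $(0,z]$ and zero elsewhere. Then $c_q=\langle\psi_q,\zeta\rangle$ for every active query.

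For $\psi\in V$, the vector obtained by setting $\psi$ to zero outside $(0,z]$ is simple. By (A.6) and $z-\eta\le m$,
$$|\langle\psi,\zeta\rangle|\le100\sqrt m\,\Big(p^{0.1}\sqrt\Delta+\tfrac12\Delta\sqrt m\Big)\|\psi\|.$$
Fact (∗) gives $y\in\theta^\perp$ that vanishes on $D$ and satisfies $\langle Z\psi_q,y\rangle=c_q$ for all active $q$. Since $m\Delta\le\sqrt p$ and $\Delta/\sqrt p\le1/r$,
$$\|y\|\le100\,m/r+200\,p^{-0.15}.$$
Lemma 2 bounds the distance by $50\,m/r+o(1)$. By time reversal, the same bound holds if the procedure never asks one or two queries that cover $\{s,\dots,\eta\}$.

For the original procedure, split any set of transcripts into two parts, according to whether one or two of the queries cover $\{\eta,\dots,t\}$. The part in which they do not is an event for the procedure halted just before this would happen. In the other part, no two queries cover $\{s,\dots,\eta\}$, since otherwise four would cover $I$. It is therefore an event for the procedure halted in the mirror-image way. Adding the two bounds proves (A.1).

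*Step 4: proof of (A.2).* The rows of $E$ are exchangeable and both norms are symmetric. Neither law changes if we apply one uniformly random permutation, independent of $E$, to the entries of both $\theta$ and $\vartheta$.

Condition on an $E$ satisfying the conclusions of Lemma 1. The $L_2$ answers do not involve the permutation, and neither do the answers to queries that do not cover $\eta$. By Step 1, the answer to a query covering $\eta$ depends only on the entries placed in the at most $p^{0.1}$ rows with $|(E\psi_q)_i|>0.95L$.

Expose these entries as the run proceeds. At most $Qp^{0.1}\le p^{0.11}$ are exposed, and the two runs agree until a large entry appears. Each newly exposed entry is large with conditional probability at most $p^{3/4}/(p-p^{0.11})$. The runs therefore differ with probability $O(p^{-0.14})$.

*Step 5: proof of (A.3).* Let $\eta<\eta'$, and use Step 2 with $s'=\eta$, $t'=\eta'$ and $\mathcal S=\mathbb R^p$. Put $\mu=a^{-1}\sqrt{m'}\,\vartheta$. As $h_\eta=h_{\eta'}+\sqrt{m'}\,g$,
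$$E\psi_q+\beta_q(\eta)\vartheta=Z\psi_q+\beta_q(\eta')\vartheta+a\gamma_q(Y+\mu).$$
Passing from $\eta'$ to $\eta$ thus adds $\mu_i$ to each reading $Y_i$. The readings $\langle Z\psi_q,Y\rangle$ are left unchanged, because the $L_2$ answers contain no signal.

For any run, let $y'$ equal $\mu$ on $D$ and zero elsewhere. Since $\vartheta$ has no large entries,
$$\|y'\|^2\le|D|\,a^{-2}p^{-1/4}=O(p^{-0.14}).$$
Apply (∗) to $\Lambda(\psi)=-\langle Z\psi,y'\rangle$, whose norm is at most $3\sqrt p\,\|y'\|$ by (A.5). This gives $y''$ vanishing on $D$, with $\|y''\|\le6\|y'\|$. The vector $y=y'+y''$ equals $\mu$ on $D$ and is orthogonal to $Z\psi_q$ for all active $q$. Its norm is $o(1)$, so Lemma 2 proves (A.3). ∎

### A.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** Put $r=r(\theta)$ and $x=k(2d+1)$. We may assume that $x\le10^{-10}r$, as the claim is otherwise trivial for large $C$. Partition $H$ into blocks of consecutive integers whose sizes lie between $\lceil\sqrt{xr}\,\rceil$ and $2\lceil\sqrt{xr}\,\rceil$. It suffices to prove the bound for one block $I=\{s,\dots,t\}$. Its size $m$ satisfies $\sqrt{xr}\le m\le4\sqrt{xr}\le10^{-4}r$.

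Halt the procedure after a significant answer, or just before a query with which four or fewer queries would cover $I$. Let $B$ be the live set when it halts or stops, so that $\hat B\subseteq B$. By Proposition 2, the laws of the halted transcript for $\eta\in I$ are pairwise within $\tau=200\,m/r+o(1)$.

Let $F$ be the event that the halted procedure receives a significant answer. The query concerned fails to cover $s$ or fails to cover $t$. Under $\mathbb P_{\theta,s}$, a significant query that does not cover $s$ occurs with probability at most $\alpha$. The same holds with $t$ in place of $s$. Therefore $\mathbb P_{\theta,s}(F)\le2\alpha+\tau$.

Outside $F$ we have $|B\cap I|\le4k$. If the procedure stopped by itself, this follows from (iii). Otherwise $I$ is covered by at most four queries, including the one about to be asked. Each covers at most $k$ points of $B$, by (i) and because live sets shrink. Consequently, outside $F$, at most $4k(2d+1)+2d\le5x$ points of $I$ are within distance $d$ of $B$.

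It follows that
$$\frac1m\sum_{\eta\in I}\mathbb P_{\theta,\eta}\big(\operatorname{dist}(\eta,\hat B)\le d\big)\le\tau+\frac1m\sum_{\eta\in I}\mathbb P_{\theta,s}\big(\operatorname{dist}(\eta,B)\le d\big)\le2\tau+2\alpha+\frac{5x}m.$$
The right-hand side is at most $1605\sqrt{x/r}+2\alpha+o(1)$. ∎

The two upper bounds share some preparation. For $\xi\sim N(0,I_p)$, $\mu\in\mathbb R^p$ and $y>0$, the standard bounds give
$$\begin{aligned}\mathbb P\big(\|\mu+\xi\|^2\le p+\tfrac12\|\mu\|^2-2\sqrt{py}\big)&\le e^{-y}+e^{-\|\mu\|^2/32},\\ \mathbb P\big(\|\mu+\xi\|_\infty\le\tfrac12\|\mu\|_\infty\big)&\le e^{-\|\mu\|_\infty^2/8}.\end{aligned}\tag{A.7}$$
If the query $(v-M,v,v+M)$ covers exactly one change-point $\eta$, with jump $\theta$, its CUSUM vector has mean
$$-\frac{M-|v-\eta|}{\sqrt{2M}}\,\theta.\tag{A.8}$$
Let $v_i^*$ be a multiple of $2^i$ nearest to $\eta$. For $q(i,v_i^*)$, the squared coefficient of $\theta$ in (A.8) is at least $2^i/8$.

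**Lemma 3.** *If $q(i,v_i^*)$ covers no change-point other than $\eta$, and $q(i,v')$ covers none, then*
$$\mathbb P\{W_i(v_i^*)\le W_i(v')\}\le C\exp\{-c\,2^i/r(\theta)\}.$$

**Proof.** Put $x=2^i/(8r(\theta))$; we may assume that $x\ge16$. The mean $\mu$ of the first CUSUM vector satisfies $\|\mu\|^2\ge x\sqrt p$ or $\|\mu\|_\infty^2\ge x\log p$. In either case (A.7), with $y=x^2/64$, gives $\mathbb P\{W_i(v_i^*)\le x/4\}\le Ce^{-cx}$. The standard bounds give $\mathbb P\{W_i(v')>x/4\}\le e^{-x/16}+p^{1-x/8}\le Ce^{-cx}$. ∎

A *descent* is a path that moves from a grid point to one of its children at each level. Call $v\in\mathcal G_i$ *good* at level $i$ if $|v-\eta|<2^i$. The *rivals* at level $i$ are the at most six points $v'\in\mathcal G_i$ with $2^i\le|v'-\eta|<4\cdot2^i$. At all levels used below, $\eta$ is at least $8\cdot2^i$ from both ends of the series, and the definitions give two facts.

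- (D1) If $v$ is good at level $i+1$, its children include $v_i^*$, and each child is good or a rival. So if $v_i^*$ beats all rivals, the best child is good.
- (D2) A descent from a good point at level $i$ stays within $(2^i-1)+(2^{i+1}-2)=3(2^i-1)$ of $\eta$.

**Proof of Theorem 2.** There are at most $n^3/6$ queries, so the thresholds (3) give $\alpha\le1/n$. Let $j_\ell$ be the largest integer with $8\cdot2^{j_\ell}\le\delta_\ell$, and let $q^\ell$ be the query at level $j_\ell$ centered nearest to $\eta_\ell$. Its mean is a multiple of $\theta_\ell$, with squared coefficient at least $\delta_\ell/128$. By (4) and (A.7) with $y=2\log n$, it is significant except with probability $2n^{-2}$.

Let $\mathcal E$ be the event that all the $q^\ell$ are significant and that every significant query covers a change-point. Then $\mathbb P(\mathcal E)\ge1-3/n$.

On $\mathcal E$, either $q^\ell$ is accepted, or it shares a covered point with an accepted query of level at most $j_\ell$. In both cases, some accepted query of level at most $j_\ell$ lies within $4\cdot2^{j_\ell}<\delta_\ell$ of $\eta_\ell$. That query covers $\eta_\ell$ and no other change-point. Accepted queries cover disjoint sets and each covers a change-point, so there are no others and $\hat N=N$. By (D2), the point reported for $\eta_\ell$ is within $3\delta_\ell/8$ of it. The reported points are therefore distinct and correctly ordered.

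Fix $\ell$ and $d\ge1$. Let $i_0\ge0$ be the largest integer with $3(2^{i_0}-1)<d$, so that $2^{i_0}\ge d/6$. The estimate $\hat\eta_\ell$ is the end of the descent by highest scores from the center of the accepted query, which is good. By (D1) and (D2), an error of at least $d$ requires that $v_i^*$ fail to beat a rival at some level $i$ with $i_0\le i<j_\ell$. The queries at these rivals cover no change-point. By Lemma 3, the probability is at most
$$\min\Big\{1,\ \sum_{i\ge i_0}Ce^{-c2^i/r(\theta_\ell)}\Big\}\le C'e^{-c'd/r(\theta_\ell)}.\qquad∎$$

**Proof of Theorem 3.** Write $r=r(\theta)$, $\Delta=\|\theta\|^2$ and $r_0=1/\Delta+p/(n\Delta^2)$. Let $A\ge1$, and assume that $n\ge128\max(1,Ar)$. Define $J$ by $2^J\le n/64<2^{J+1}$, and put $M=2^{J+3}$. Let $j_0$ and $j_1$ be the smallest nonnegative integers with
$$2^{j_0}\ge Ar\quad\text{and}\quad2^{j_0-j_1}\le k/20.$$
Then $j_1\le j_0\le J$. The *cluster* of $v\in\mathcal G_{j_0}$ is the set of points of $\mathcal G_{j_1}$ at distance less than $2^{j_0+1}$ from $v$. It has at most $k/5$ points.

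The procedure has two stages. First, run steps 1 and 2 of Algorithm 1 on levels $j_0,\dots,J$, starting from $\pi_{j_0}(v)=v$ and keeping the clusters of the current pointers live. Choose the point of $\mathcal G_J$ with the highest score, and keep only the cluster of its pointer $v_0$.

Second, descend from $v_0$ at level $j_0$ to level $j_1$, always choosing the child that maximizes
$$T(v)=\|\mathbf C_{(v-M,v,v+M)}\|^2,$$
and return the final point. If a required window leaves $[0,n]$, return the current point instead. This stage is a bisection in the spirit of Kovács et al. (2020).

The cluster of $\pi_j(v)$ lies at distance less than $2^{j+1}$ from $v$. Each first-stage query therefore meets at most five clusters. The second stage stays within the one remaining cluster. Each point is covered at most $2(J+1)+5J\le7\log_2n$ times, so the procedure is $(k,7\log_2n)$-bottom-up.

Since $|\mathcal G_J|<128$, Lemma 3 and (D1) show that $v_0$ is good at level $j_0$ except with probability $Ce^{-cA}$. When it is good, all second-stage windows lie in $[0,n]$.

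Fix $i<j_0$ and a rival $v'$. Let $\mathbf C$ and $\mathbf C'$ be the CUSUM vectors defining $T(v_i^*)$ and $T(v')$. Their contrast vectors have equal length, so $\mathbf C-\mathbf C'$ and $\mathbf C+\mathbf C'$ are independent. By (A.8), their laws are $N(-\kappa_1\theta,\sigma_1^2I_p)$ and $N(-\kappa_2\theta,\sigma_2^2I_p)$, where
$$\kappa_1\ge\frac{2^{i-1}}{\sqrt{2M}},\qquad\sigma_1^2=\frac{3|v_i^*-v'|}M\le\frac{15\cdot2^i}M,\qquad\kappa_2\ge\sqrt{M/2},\qquad\sigma_2^2\le4.$$
Their inner product is $T(v_i^*)-T(v')$, and its mean is $\kappa_1\kappa_2\Delta$. Since $M>n/16$, Chebyshev's inequality gives
$$\mathbb P\{T(v_i^*)\le T(v')\}\le\frac{\sigma_1^2}{\kappa_1^2\Delta}+\frac{\sigma_2^2}{\kappa_2^2\Delta}+\frac{p\,\sigma_1^2\sigma_2^2}{\kappa_1^2\kappa_2^2\Delta^2}\le\frac{Cr_0}{2^i}.$$

Let $i_0$ be the smallest integer $i\ge j_1$ with $2^i\ge Ar_0$. Sum the last bound over the rivals at levels $i_0\le i<j_0$. By (D1) and (D2), the error is at most $3(2^{i_0}-1)$, except with probability $Ce^{-cA}+C/A$.

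This error bound is zero if $i_0=0$. If $i_0=j_1\ge1$, then $2^{i_0}<80Ar/k$. If $i_0>j_1$, then $2^{i_0}<2Ar_0$. In every case it is at most $240A(r/k+r_0)$. Choose $A$ so that the failure probability is at most $\epsilon$, and take $C_\epsilon=240A$. ∎
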